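# Fixed Effects Binary Choice Models with Heterogeneous Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary choice panels with a fixed number of periods and bounded, continuous regressors. The intercept and some of the slopes are individual-specific and may be correlated with the regressors. We characterize the error distributions for which some finite number of periods guarantees root-$n$ estimation of the remaining, common slopes. Among piecewise analytic distribution functions, they are exactly the piecewise rational ones. Thus the logit, probit and generalized logistic models have zero information at every panel length. Yet for a dense class of distributions, the common slopes are point identified and a GMM estimator is root-$n$ asymptotically normal, with a number of periods linear in the number of individual effects. The results extend to individual-specific error variances, and to dense families of mixtures with unknown, generic weights.

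## 1 Introduction

This paper studies binary panels in which individuals differ both in their propensity to choose an alternative and in their response to some regressors. For individual $i$ and $t=1,\dots,T$, we observe $(Y_{it},X_{it},W_{it})$ with

$$Y_{it}=\mathbf 1\{X_{it}'\beta_0+\gamma_{0i}+W_{it}'\gamma_{1i}-\varepsilon_{it}\ge 0\}. \tag{1.1}$$

Here $\beta_0\in\mathbb R^K$ is common, $\gamma_i=(\gamma_{0i},\gamma_{1i})\in\mathbb R^{1+d}$ has an unknown distribution given the regressors, and the shocks are i.i.d. with cdf $F$. For which $F$ can $\beta_0$ be estimated at the root-$n$ rate with $T$ fixed?

Much is known when $d=0$. The conditional likelihood of Rasch (1960) works for logistic errors, and Chamberlain (2010) proves that no other distribution works when $T=2$. Davezies, D'Haultfœuille and Mugnier (2023), hereafter DDM, show that additional periods admit additional distributions. Extending an example of Johnson (2004), they obtain moment conditions when the odds $F/(1-F)$, or their inverse, are a sum of $T-1$ exponentials. They also observe that this family is not dense.

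Much less is known when $d\ge1$. In linear models, heterogeneous slopes can be differenced out (Chamberlain, 1992; Arellano and Bonhomme, 2012). In the logit model, conditioning works if a nontrivial combination of the vectors $(1,W_{it})$ with coefficients in $\{-1,0,1\}$ vanishes (Dano, Honoré and Weidner, 2025). That event has probability zero for continuous regressors. In this case we know of no root-$n$ estimator for any error distribution.

Following the idea of DDM, we let both $F$ and $T$ vary. Our main result, Theorem 3.2, answers the question for every $d\ge 1$ and every piecewise analytic $F$ satisfying Chamberlain's regularity conditions.

> *Some finite number of periods guarantees root-$n$ estimability of $\beta_0$ if and only if $F$ is piecewise rational.*

A cdf cannot be rational on the whole line. Hence every analytic cdf fails for every $T$, including all those of Rasch and DDM. Piecewise rational cdfs, in contrast, are dense. For each of them we prove point identification of $\beta_0$, including its scale, and construct a root-$n$ estimator. With $J$ pieces of degree $k$, a number of periods of order $(d+1)Jk\log(Jk)$ suffices. The linear dependence on $d$ is optimal, although our constants are large.

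We give two extensions, both of which also cover $d=0$. First, $F$ may be a mixture with unknown weights. As in DDM, the moments do not involve the weights and the number of periods is linear in their number, but the families are now dense. Second, the same characterization governs the model in which each individual has her own error variance.

Our moments are an instance of the functional differencing of Bonhomme (2012). We obtain their existence from a dimension count, of the kind used for dynamic logit models by Honoré and Weidner (2020), Dobronyi et al. (2021) and Dano et al. (2025). A count does not show that the moments are informative, and this is the main difficulty. We resolve it without computing them, by studying a moment condition that uses as few periods as possible. The proof also compares periods with nearly equal regressors, as in Manski (1987) and Honoré and Kyriazidou (2000), but the estimator requires no shrinking bandwidth.

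Other approaches deliver different guarantees. Zhu (2023) studies identification with bounded regressors when $d=0$ and $T=2$. Botosaru, Loh and Muris (2026) and Chesher, Rosen and Zhang (2026) characterize identified sets. Fernández-Val and Lee (2013) and Beyhum et al. (2026) handle heterogeneous coefficients by letting $T$ grow.

Section 2 treats moment conditions and identification. Section 3 treats estimation, the characterization and the two extensions. Section 4 concludes, and the appendix contains the proofs.

## 2 Identification

### 2.1 The model and moment conditions

We omit the index $i$. Let $Z_t=(X_t,W_t)$, $Z=(Z_1,\dots,Z_T)$ and $Y=(Y_1,\dots,Y_T)$, and let $\pi_z$ be the distribution of $\gamma$ given $Z=z$. The cdf $F$ is known until Section 3.2.

**Assumption 1 (Model).** Equation (1.1) holds and:

1. The $\varepsilon_t$ are i.i.d. and independent of $(Z,\gamma)$. Their cdf $F$ is strictly increasing, with a bounded and continuous derivative.
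2. $Z$ has a Lebesgue density and a compact support.
3. $\beta_0\neq0$.

**Assumption 2 (Individual effects).** Almost surely, $\pi_Z$ belongs to a weakly compact set $\mathcal C$ of distributions, each with support $\mathbb R^{1+d}$.

**Assumption 3 (Overlap).** $\operatorname{Supp}(Z)\supset O^T$ for some nonempty open set $O\subset\mathbb R^{K+d}$.

Full support of the individual effect is also imposed by Chamberlain (2010). Given full support, Assumption 2 holds whenever $z\mapsto\pi_z$ is weakly continuous, but continuity is not required. The set $O$ may be arbitrarily small. Neither $\mathcal C$ nor $O$ has to be known.

We call $F$ *piecewise analytic* if finitely many points, the *knots*, divide $\mathbb R$ into open intervals on each of which $F$ is real analytic. We call it *piecewise rational of type $(J,k)$* if there are $J$ such intervals and, on the $j$th, $F$ equals a ratio $f_j$ of two polynomials of degree at most $k$. A simple example, of type $(2,1)$, is

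$$H_0(u)=\frac12+\frac{u}{2(1+|u|)}. \tag{2.1}$$

Consider mixtures of $H_0$, with a small weight, and of distributions with continuous, piecewise linear, compactly supported densities. They satisfy Assumption 1.1 and have $k=3$. They approximate every distribution weakly, and every distribution with a density in total variation.

We now describe all the moment conditions of the model. A *design* of length $L$ is a list $\zeta=((a_t,w_t))_{t\le L}$ of points of $\mathbb R^{1+d}$. Regressors $z$ and a parameter $b$ give the design $\zeta(z,b)=((x_t'b,w_t))_t$. For $g=(g_0,g_1)\in\mathbb R^{1+d}$, put

$$u_t=a_t+g_0+w_t'g_1,\qquad \phi(\zeta,g)=(F(u_1),\dots,F(u_L)).$$

Let $p(\zeta,g)\in\mathbb R^{2^L}$ be the probability vector of $L$ independent Bernoulli variables with these means.

A vector $R\in\mathbb R^{2^L}$ is a function on $\{0,1\}^L$. We identify it with its unique extension to a polynomial of degree at most one in each variable. Then $R'p(\zeta,g)=R(\phi(\zeta,g))$. We call $R$ a *relation at $\zeta$* if it belongs to

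$$\mathcal R_L(\zeta):=\{R:\ R(\phi(\zeta,g))=0\ \text{ for all } g\}.$$

Relations are thus moment conditions that hold for every value of the individual effects. A design with $\mathcal R_L(\zeta)=\{0\}$ is called *free*.

To see why knots can help, take $d=1$ and errors uniform on $[0,1]$. This case lies outside Assumption 1.1 but has a closed form, in the spirit of the trimming of Honoré (1992). Suppose that in the $(w,a)$ plane, periods 5, 6 and 7 lie vertically above the segment joining periods 1 and 2, and vertically below the segment joining periods 3 and 4. Take $(c_5,c_6,c_7)$ with $\sum c_t=\sum c_tw_t=0$. Then

$$y_1y_2(1-y_3)(1-y_4)\sum_{t=5}^7c_t(y_t-a_t)$$

is a relation. Indeed, the product in front has mean zero unless $u_1,u_2>0$ and $u_3,u_4<1$. When these inequalities hold, $u_5,u_6,u_7$ lie in the linear part of $F$, and the sum has mean zero.

Relations exist for every piecewise rational cdf. For $q\ge0$, let $L_q$ be the smallest integer $L$ such that

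$$2^L>\binom{L(J-1)+d+1}{d+1}\binom{Lk+d+1}{d+1}\binom{L+q}{q}. \tag{2.2}$$

Only $q=0$ is used before Section 3.2.

**Theorem 2.1.** *If $F$ is piecewise rational of type $(J,k)$ and $T\ge L_0$, then $\mathcal R_T(\zeta)\ne\{0\}$ for every $\zeta$. Moreover,*

$$L_q\le\big\lceil 7q+(d+1)\big(14+2\log_2(Jk)\big)\big\rceil .$$

We gather the relations into one moment function. Let $\Pi_L(\zeta)$ be the orthogonal projector on $\mathcal R_L(\zeta)$, and let $U_L$ be the set of designs near which its rank is constant. By Lemma A.1, $U_L$ is open and dense. The lemma also gives a function $\chi\geq 0$, positive exactly on $U_T$, such that $M:=\chi\Pi_T$ is continuously differentiable everywhere. With $e_y$ the basis vector associated with $y\in\{0,1\}^T$, define

$$m(y,z;b):=M(\zeta(z,b))\,e_y. \tag{2.3}$$

By construction, $\mathbb E[m(Y,Z;\beta_0)\mid Z,\gamma]=0$ for any distribution of $(Z,\gamma)$.

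### 2.2 Necessary and sufficient conditions for identification

The next theorem shows that these moments are informative, both globally and to first order.

**Theorem 2.2.** *Suppose that Assumptions 1–3 hold, $F$ is piecewise rational of type $(J,k)$, and*

$$T\ge T_0:=4k(2J-1)L_0 .$$

1. *If $b\neq0$ and $\mathbb E[m(Y,Z;b)\mid Z]=0$ a.s., then $b\in\{\beta_0,-\beta_0\}$.*
2. *If $\mathbb E[\nabla_bm(Y,Z;\beta_0)\mid Z]\,h=0$ a.s., then $h=0$.*
3. *$\beta_0$ is point identified among data generating processes satisfying Assumptions 1–3.*

The bound $T_0$ depends neither on $K$ nor on the distribution of $(Z,\gamma)$. It is linear in $d$, and this order cannot be improved. If $T\le d+1$, then for almost every design $(u_1,\dots,u_T)$ ranges over $\mathbb R^T$, so that no relation exists. We make no such claim about the constants. For (2.1) and $d=1$, we have $L_0=14$ and $T_0=168$.

The proof has three ingredients.

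- **Removing the unknown distribution of $\gamma$.** The moment condition at a wrong $b$ could hold through cancellation across values of $\gamma$. We exclude this by multiplying a relation by a copy of itself on other periods, which produces a square. A similar device is used for mixture models by Vandermeulen and Scott (2019).
- **The direction of $\beta_0$.** A shortest relation has the form $By_L-A$, where $A$ and $B$ involve only earlier periods. By minimality, the conditional mean of $B$ is not identically zero. Where it is nonzero, the ratio of the conditional means of $A$ and $B$ equals the choice probability at the last design point. Varying the last regressor then reveals the direction.
- **The scale of $\beta_0$.** These ratios convert any polynomial identity between choice probabilities into a moment condition. An identity linking $F(u)$ and $F(u+\eta)$ reveals the scale.

We turn to the converse. For an open interval $I$ of length $|I|\le\infty$, let

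$$\mathcal Z_I:=\Big\{z:\max_{s,t}|(x_s-x_t)'\beta_0|<|I|\Big\},\qquad \mathcal Z^*:=\{z:\ \zeta(z,\beta_0)\text{ is free}\}.$$

**Theorem 2.3.** *Suppose that Assumptions 1–2 hold, $d\ge1$, and $F$ is analytic but not rational on $I$. For every $T$, the set $\mathcal Z^*$ is open and contains almost every point of $\mathcal Z_I$. Moreover:*

1. *If $Z\in\mathcal Z_I$ a.s., then $\mathbb E[r(Y,Z)\mid Z,\gamma]=0$ implies $r(Y,Z)=0$ a.s.*
2. *If $\operatorname{Supp}(Z)\subset\mathcal Z^*$, then every $b$ in a neighborhood of $\beta_0$ is observationally equivalent to $\beta_0$.*

When $I$ is unbounded, $\mathcal Z_I$ is the whole space. This covers the logistic, normal, Gumbel, Student and Laplace distributions, finite mixtures of logistic or normal distributions, and the family of DDM. For all of them, one heterogeneous slope on a continuous regressor eliminates every moment condition.

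## 3 GMM estimation

### 3.1 Root-$n$ estimation and efficiency bounds

Consider an i.i.d. sample of size $n$. Let $\mathcal B$ be a compact set that contains $\beta_0$ in its interior and contains neither $0$ nor $-\beta_0$. Knowing the sign of one nonzero coefficient is enough to exclude these two points. To retain global identification we use a continuum of instruments, as in Domínguez and Lobato (2004) and Lavergne and Patilea (2013):

$$\widehat\beta\in\arg\min_{b\in\mathcal B}\ \frac1{n^2}\sum_{i,j=1}^n m(Y_i,Z_i;b)'\,m(Y_j,Z_j;b)\,e^{-\|Z_i-Z_j\|^2/2}. \tag{3.1}$$

**Theorem 3.1.** *Under the conditions of Theorem 2.2, $\widehat\beta$ is regular and $\sqrt n(\widehat\beta-\beta_0)\to_d N(0,\mathbb E[\varphi\varphi'])$, where the bounded influence function $\varphi$ is given in (A.6).*

Let $\mathcal I^\star$ denote the semiparametric information matrix for $\beta_0$, with the distribution of $(Z,\gamma)$ as the nuisance parameter. Its definition is recalled in Section A.5. We can now state the main result.

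**Theorem 3.2.** *Let $d\ge1$, and let $F$ be a piecewise analytic cdf satisfying Assumption 1.1. The following are equivalent.*

- *(a) $F$ is piecewise rational.*
- *(b) For some $T$, there is a nonzero relation at every design of length $T$.*
- *(c) For some $T$, $\mathcal I^\star$ is nonsingular at every data generating process satisfying Assumptions 1–3.*
- *(d) For some $T$, a regular root-$n$ estimator of $\beta_0$ exists at every such process.*

*When they hold, one can take $T=T_0$. If instead $F$ is analytic on $\mathbb R$, or is not rational on one of its two unbounded pieces, then $\mathcal I^\star=0$ for every $T$ and every such process.*

The positive and negative conclusions hold under the same assumptions on the regressors and the individual effects. The difference between them is due to $F$ alone. Density of the piecewise rational cdfs does not conflict with the negative conclusion, since $T_0$ increases with the complexity of the approximation.

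### 3.2 Unknown distribution and heteroskedasticity

In this subsection $d\ge0$, $K\ge2$, and the first coefficient of $\beta_0$ equals one. The set $\mathcal B$ is a compact subset of $\{b:b_1=1\}$ with $\beta_0$ in its relative interior.

First, suppose that

$$F=F_{\theta_0},\qquad F_\theta:=\sum_{j=0}^q\theta_jH_j,$$

where $\theta_0$ is an unknown point of the open $q$-dimensional simplex $\Theta$. The $H_j$ are known, continuously differentiable cdfs, and $H_0$ is strictly increasing. They are piecewise rational of type $(J,k)$, with the same knots and, on each piece, a common denominator. The restriction $\beta_{0,1}=1$ sets the units in which they are specified.

Redefine $\mathcal R_L(\zeta)$ as the space of relations valid for all $F_\theta$ simultaneously. Define $m$ and $\widehat\beta$ from it by (2.3) and (3.1). Neither depends on $\theta_0$.

**Theorem 3.3.** *There is a Lebesgue-null set $\Theta_0\subset\Theta$, depending only on $d$ and the $H_j$, with the following property. If $\theta_0\notin\Theta_0$, Assumptions 1–3 hold and $T\ge2L_q$, then $\beta_0$ is the only solution in $\mathcal B$ of $\mathbb E[m(Y,Z;b)\mid Z]=0$, and $\widehat\beta$ is root-$n$ consistent and asymptotically normal.*

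For instance, take $H_0$ as in (2.1), and let $H_1,\dots,H_q$ be triangular distributions on a regular grid containing zero. Then $J=q+3$ and $k=3$, so $O(q+(d+1)\log(q+2))$ periods suffice. As the grid becomes finer and wider, these families approximate every distribution.

Second, let the scale of the shocks be individual-specific. After dividing by that scale, the model is

$$Y_t=\mathbf 1\{\rho X_t'\beta_0+\gamma_0+W_t'\gamma_1-\varepsilon_t\ge0\}, \tag{3.2}$$

where $\rho>0$ is a further individual effect. Relations must now hold for all values of $(\gamma,\rho)$, and $m$ and $\widehat\beta$ are defined accordingly.

**Theorem 3.4.** *Suppose that Assumptions 1–3 hold for (3.2), with $(\gamma,\rho)$ and $\mathbb R^{1+d}\times(0,\infty)$ in place of $\gamma$ and $\mathbb R^{1+d}$. Let $F$ be known and piecewise analytic.*

1. *If $F$ is not piecewise rational, then for every $T$, $\mathbb E[r(Y,Z)\mid Z,\gamma,\rho]=0$ implies $r(Y,Z)=0$ a.s.*
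2. *If $F$ is piecewise rational and $T\ge2L_0$, with $L_0$ computed for $d+1$ in place of $d$, then $\widehat\beta$ is root-$n$ consistent and asymptotically normal.*

Thus, even without heterogeneous slopes, the logit and generalized logistic models have no moment conditions that are robust to individual-specific variances. Every piecewise rational model has enough of them to estimate relative effects.

## 4 Conclusion

With heterogeneous slopes on continuous regressors, the logistic distribution no longer plays a special role. Like every analytic distribution, it yields zero information in any finite panel. Among piecewise analytic distributions, root-$n$ estimation is guaranteed exactly for the piecewise rational ones, and these form a dense class.

Several questions remain. Our estimator uses all $2^T$ outcome sequences and serves to establish that the rate is attainable. Applications would require short, explicit relations for particular cdfs such as (2.1). We also do not know whether Theorem 2.2 holds without full support of the individual effects. Finally, Assumption 3 excludes time dummies and interactive effects, for which a different argument is needed.

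## A Proofs of the results

Translating all points of a design by the same vector leaves its relations unchanged, since $g_0$ absorbs the translation. Translating the $Z_t$ changes $\gamma$ by an invertible affine map, which preserves Assumption 2. We therefore assume that $0\in O$.

For $b\ne0$, the map $z\mapsto\zeta(z,b)$ is linear and onto. It is thus open, and preimages of dense sets and of null sets are respectively dense and null. We write

$$\bar p_b(z):=\int p(\zeta(z,b),g)\,d\pi_z(g),\qquad \bar p:=\bar p_{\beta_0},$$

so that $\mathbb E[m(Y,Z;b)\mid Z=z]=M(\zeta(z,b))\,\bar p(z)$.

**Lemma A.1.** *The set of free designs is open. The set $U_L$ is open and dense, and $\Pi_L$ is $C^1$ on it. There is a $C^1$ function $\chi\ge0$, positive exactly on $U_T$, such that $\chi\Pi_T$ is $C^1$ everywhere.*

*Proof.* Choose a basis $p(\zeta,g^1),\dots,p(\zeta,g^r)$ of $\mathcal R_L(\zeta)^\perp$. These vectors remain independent at nearby designs, so $\dim\mathcal R_L$ is upper semicontinuous. This gives the first claim. It also shows that, in any open set, the dimension is constant near a point where it is minimal. Hence $U_L$, which is open by definition, is dense. Near a point of $U_L$ the same vectors form a $C^1$ basis, so $\Pi_L$ is $C^1$ there.

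Cover $U_T$ by countably many open balls whose closures lie in $U_T$. Let $\chi_j\geq 0$ be smooth and positive exactly on the $j$th ball, and put

$$\chi=\sum_j\frac{2^{-j}\chi_j}{1+\|\chi_j\|_{C^1}+\|\chi_j\Pi_T\|_{C^1}}.$$

The series for $\chi$ and for $\chi\Pi_T$ both converge in $C^1$. ∎

The next lemma passes from restrictions that hold on average over $\gamma$ to restrictions that hold for each value of $\gamma$.

**Lemma A.2.** *Suppose that Assumptions 1–3 hold, $2L\le T$ and $z\in O^L$.*

1. *Let $b\ne0$ satisfy $\mathbb E[m(Y,Z;b)\mid Z]=0$ a.s. If $\zeta(z,b)\in U_L$ and $R\in\mathcal R_L(\zeta(z,b))$, then $R(\phi(\zeta(z,\beta_0),g))=0$ for all $g$.*
2. *Let $h$ satisfy $\mathbb E[\nabla_bm(Y,Z;\beta_0)\mid Z]h=0$ a.s. If $\zeta:=\zeta(z,\beta_0)\in U_L$ and $R\in\mathcal R_L(\zeta)$, then for all $g$,*

$$\sum_{t=1}^L\partial_tR(\phi(\zeta,g))\,F'(u_t)\,x_t'h=0. \tag{A.1}$$

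*Proof.* In Part 2, set $b=\beta_0$. By Assumption 3, a set of probability one meets every nonempty open subset of $O^T$. We can thus choose $z^j\to(z,z,0,\dots,0)$ such that $\zeta(z^j,b)\in U_T$, $\pi_{z^j}\in\mathcal C$, and the assumed conditional equality holds at $z^j$. Along a subsequence, $\pi_{z^j}$ converges weakly to some $\pi\in\mathcal C$. Let $z^{j,1}$ be the first $L$ periods of $z^j$, and let $y^1,y^2$ denote the first two blocks of $L$ outcomes.

*Part 1.* Put $R_j=\Pi_L(\zeta(z^{j,1},b))R$, so that $R_j\to R$. The polynomial $R_j(y^1)R(y^2)$ is a relation at $\zeta(z^j,b)$, because its first factor is one. Since $\Pi_T(\zeta(z^j,b))\bar p(z^j)=0$, this polynomial is orthogonal to $\bar p(z^j)$.

That inner product is an integral with respect to $\pi_{z^j}$. The integrands are uniformly bounded and converge locally uniformly in $g$. In the limit,

$$\int R(\phi(\zeta(z,\beta_0),g))^2\,d\pi(g)=0.$$

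The integrand is continuous and $\pi$ has full support, so the integrand vanishes everywhere.

*Part 2.* For $\tilde z$ near $z$ and small $s$, put $R_{\tilde z,s}=\Pi_L(\zeta(\tilde z,\beta_0+sh))R$. Its derivative $\dot R_{\tilde z}$ at $s=0$ is continuous in $\tilde z$. The polynomial $R_{z^{j,1},s}(y^1)\dot R_z(y^2)$ is a relation at $\zeta(z^j,\beta_0+sh)$.

Because $\chi>0$ on $U_T$, the hypothesis gives $\Pi_T(\zeta(z^j,\beta_0+sh))\bar p(z^j)=o(s)$. The inner product of this polynomial with $\bar p(z^j)$ is therefore $o(s)$. Hence $\dot R_{z^{j,1}}(y^1)\dot R_z(y^2)$ is orthogonal to $\bar p(z^j)$. Passing to the limit as in Part 1 yields $\dot R_z(\phi(\zeta,g))=0$ for all $g$.

Equation (A.1) follows by differentiating the identity $R_{z,s}(\phi(\zeta(z,\beta_0+sh),g))=0$ at $s=0$. ∎

**Lemma A.3.** *Let $F$ be strictly increasing and piecewise rational of type $(J,k)$, and put $D=k(2J-1)$. For each $\eta\ne0$, there is a squarefree real polynomial $P_\eta$ in two variables, of degree at most $D$ in each, such that:*

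1. *$P_\eta(F(u),F(u+\eta))=0$ for all $u\in\mathbb R$;*
2. *every zero of $P_\eta$ equals $(f_l(v),f_j(v+\eta))$ for some $l,j$ and some $v\in\mathbb C\cup\{\infty\}$.*

*Proof.* The knots and their translates by $-\eta$ cut $\mathbb R$ into at most $2J-1$ intervals. On each, $(F(u),F(u+\eta))=(f_l(u),f_j(u+\eta))$ for some pair $(l,j)$, and both rational functions are nonconstant.

The image of the Riemann sphere under this map is a closed irreducible curve. It is stable under conjugation, so it has a real irreducible equation. A given value of either coordinate is attained at no more than $k$ points, so the equation has degree at most $k$ in each variable. Let $P_\eta$ be the product of the equations of the distinct curves. Property 1 extends to the endpoints of the intervals by continuity. ∎

### A.1 Theorem 2.1

Fix a design of length $L$. The $L(J-1)$ hyperplanes on which some $u_t$ equals a knot divide $\mathbb R^{1+d}$ into at most

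$$\sum_{i=0}^{d+1}\binom{L(J-1)}{i}\le\binom{L(J-1)+d+1}{d+1}$$

open cells. On a given cell, multiply $R(\phi(\zeta,g))$ by the denominators of $F(u_1),\dots,F(u_L)$. The result is a polynomial in $g$ of degree at most $Lk$. Its $\binom{Lk+d+1}{d+1}$ coefficients are linear in $R$.

If these coefficients vanish on every cell, then $R$ is a relation, by continuity. For $L=L_0$, (2.2) says that there are fewer linear equations than unknowns, so a nonzero relation exists. It remains a relation when further periods are added.

For the bound, the binomial theorem gives $\binom{N+r}{r}\le e^{Nx}(1+1/x)^r$ for all $x>0$. Apply this to the three factors of (2.2), with $x=1/(10J)$, $1/(10k)$ and $1/10$. Their product is at most

$$e^{0.3L}(121Jk)^{d+1}11^q<2^{L/2}\,(2^7Jk)^{d+1}\,2^{7q/2}.$$

The right-hand side is at most $2^L$ once $L\ge7q+(d+1)(14+2\log_2(Jk))$. ∎

### A.2 Theorem 2.2

Let $L_*$ be the smallest length such that all designs in some neighborhood of $0$ have a nonzero relation. Since $F$ is not constant, $L_*\ge2$. By Theorem 2.1, $L_*\le L_0$. By minimality, the open set of free designs of length $L_*-1$ has points arbitrarily close to $0$.

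Write a design of length $L_*$ as $(\zeta,\tau)$, where $\tau$ is its last point. Write a polynomial as $R=By_{L_*}-A$, where $A$ and $B$ involve only the first $L_*-1$ variables. We use the following fact repeatedly.

> **(★)** If $\zeta$ is free and $R$ is a nonzero relation at $(\zeta,\tau)$, then $B(\phi(\zeta,g))\ne0$ on a nonempty open set of $g$.

Otherwise $B$, and then $A$, would be relations at $\zeta$, and so $R=0$.

Each $f_j$ is nonconstant, so $F'$ has finitely many zeros. Let $b$ and $h$ be as in Parts 1 and 2 of the theorem.

**First step: $b$ and $h$ are multiples of $\beta_0$.**

Choose $z\in O^{L_*}$ so that the first $L_*-1$ points of $\zeta(z,\beta_0)$ form a free design $\zeta$, and $\zeta(z,b)\in U_{L_*}$. We can take $z$ close enough to $0$ that there is a nonzero relation $R=By_{L_*}-A$ at $\zeta(z,b)$. By Lemma A.2, $R$ is also a relation at $\zeta(z,\beta_0)$.

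Suppose that $b$ is not a multiple of $\beta_0$. Choose a small $\xi$ with $\xi'b=0\ne\xi'\beta_0$, and add it to $x_{L_*}$. This leaves $\zeta(z,b)$ unchanged, so Lemma A.2 applies again with the same $R$. Subtracting the two identities gives

$$B(\phi(\zeta,g))\,\big[F(u_{L_*}+\xi'\beta_0)-F(u_{L_*})\big]=0\quad\text{for all }g.$$

Since $F$ is strictly increasing, this contradicts (★).

If $h$ is not a multiple of $\beta_0$, make the same construction with $b=\beta_0$ and $\xi'\beta_0=0\ne\xi'h$. Subtracting the two instances of (A.1) gives $B(\phi(\zeta,g))F'(u_{L_*})=0$ for all $g$. This again contradicts (★).

**Second step: a relation built from $P_\eta$.**

For $c\ne0$, let $c\cdot\zeta$ be the design obtained by multiplying each $a_t$ by $c$ and leaving the $w_t$ unchanged. We can choose $(\zeta,\tau)$, arbitrarily close to $0$, with $\zeta$ free and $c\cdot(\zeta,\tau)\in U_{L_*}$. By Lemma A.1, for $(\tilde\zeta,\tilde\tau)$ near $(\zeta,\tau)$ there is a continuous family

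$$0\neq B_{\tilde\zeta,\tilde\tau}\,y_{L_*}-A_{\tilde\zeta,\tilde\tau}\in\mathcal R_{L_*}\big(c\cdot(\tilde\zeta,\tilde\tau)\big). \tag{A.2}$$

Fix a small $\delta\ne0$, and let $\tau_\delta$ be $\tau$ with its first coordinate increased by $\delta$. Take $2D$ disjoint blocks of $L_*-1$ periods, with designs $\zeta^1,\dots,\zeta^{2D}$ near $\zeta$. Their total length is at most $T/2$. As polynomials in the variables of block $i$, put

$$(A_i,B_i)=\begin{cases}(A_{\zeta^i,\tau},B_{\zeta^i,\tau})&\text{if } i\le D,\\ (A_{\zeta^i,\tau_\delta},B_{\zeta^i,\tau_\delta})&\text{if } i>D.\end{cases}$$

With $P_{c\delta}(v_1,v_2)=\sum_{r,l=0}^D\lambda_{rl}v_1^rv_2^l$, define

$$S=\sum_{r,l=0}^D\lambda_{rl}\ \prod_{i=1}^{r}A_i\prod_{i=r+1}^{D}B_i\ \prod_{i=1}^{l}A_{D+i}\prod_{i=l+1}^{D}B_{D+i}.$$

Each term has exactly one factor from each block, so $S$ has degree at most one in each variable. It depends continuously on $(\zeta^1,\dots,\zeta^{2D})$. Whenever $A_i=v_1B_i$ for $i\le D$ and $A_i=v_2B_i$ for $i>D$,

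$$S=P_{c\delta}(v_1,v_2)\prod_{i=1}^{2D}B_i. \tag{A.3}$$

Evaluate these polynomials at $\phi(c\cdot(\zeta^1,\dots,\zeta^{2D}),g)$. By (A.2), the conditions for (A.3) hold with $v_1=F(u)$ and $v_2=F(u+c\delta)$, where $u$ is the index of $c\cdot\tau$ at $g$. Lemma A.3 then shows that $S$ is a relation at $c\cdot(\zeta^1,\dots,\zeta^{2D})$.

**Third step: if $b=c\beta_0$, then $|c|=1$.**

Let $E$ be the set of $c\neq 0$ with the following property. For each $L\le T/2$, the inclusion $\mathcal R_L(c\cdot\zeta)\subset\mathcal R_L(\zeta)$ holds on an open set of designs that is dense in a neighborhood of $0$.

By Lemma A.2, $b=c\beta_0$ implies $c\in E$. The set $E$ is closed under multiplication, because $\zeta\mapsto c\cdot\zeta$ is a homeomorphism fixing $0$. It therefore suffices to show that $\{|c|:c\in E\}$ is finite.

Let $c\in E$, and carry out the second step sufficiently close to $0$. By the definition of $E$ and continuity, the polynomials in (A.2) are also relations at $(\tilde\zeta,\tilde\tau)$. For the same reason, $S$ is a relation at $(\zeta^1,\dots,\zeta^{2D})$, including when all the $\zeta^i$ equal $\zeta$.

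By (★), choose $g$ with $B_{\zeta,\tau}(\phi(\zeta,g))\ne0$, and let $u$ be the index of $\tau$ at $g$. After moving $g$ slightly, $u$ lies inside some piece $i$, and $F(u)\ne f_l(\infty)$ for every $l$. For all small $\delta$, we also have $B_{\zeta,\tau_\delta}(\phi(\zeta,g))\ne0$. Evaluating (A.3) at $\phi((\zeta,\dots,\zeta),g)$ gives

$$P_{c\delta}\big(F(u),f_i(u+\delta)\big)=0.$$

By Lemma A.3, for each small $\delta\neq 0$ there are $l,j$ and $v\in\mathbb C$ such that $f_l(v)=F(u)$ and $f_j(v+c\delta)=f_i(u+\delta)$. The first equation leaves finitely many triples $(l,j,v)$, so one triple occurs for infinitely many $\delta$. The second equation is then an identity in $\delta$. Thus, for some $e\in\mathbb C$,

$$f_i(x)=f_j(cx+e)\quad\text{as rational functions of }x. \tag{A.4}$$

Suppose that $c$ and $\tilde c$ satisfy (A.4) with the same $(i,j)$. Then $f_j$ is invariant under an affine map with slope $\tilde c/c$. The orbits of this map lie in fibers of $f_j$ and so are finite, which forces $|\tilde c/c|=1$. Hence $|c|$ takes at most $J^2$ values on $E$. This proves Part 1.

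**Fourth step: $h=0$.**

Otherwise, by the first step, we may take $h=\beta_0$. Then (A.1) reads

$$R\big(\phi((1+s)\cdot\zeta,g)\big)=o(s). \tag{A.5}$$

This holds for every relation $R$ at every $\zeta\in U_L$ near $0$, for $L\le T/2$. The left-hand side of (A.1) is continuous in $(R,z)$. So (A.5) extends to every member of a continuous family of relations defined on an open set near $0$.

Carry out the second step with $c=1$. By (★), we can fix a small $\delta\ne0$ such that $B_{\zeta,\tau}$ and $B_{\zeta,\tau_\delta}$ are both nonzero at $\phi(\zeta,g)$ for an open set of $g$. Take such a $g$. Let $a$ be the first coordinate of $\tau$, and $u$ its index at $g$.

Evaluate the $A_i$, the $B_i$ and $S$ at $\phi((1+s)\cdot(\zeta,\dots,\zeta),g)$. By (A.5), applied to (A.2), the conditions for (A.3) hold up to $o(s)$ with

$$v_1=F(u+sa),\qquad v_2=F(u+\delta+sa+s\delta).$$

By (A.5) again, $S=o(s)$. Therefore $P_\delta(v_1,v_2)=o(s)$. Since $P_\delta(F(u+sa),F(u+\delta+sa))=0$, it follows that

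$$\partial_2P_\delta\big(F(u),F(u+\delta)\big)\,F'(u+\delta)=0.$$

Differentiating the identity in Part 1 of Lemma A.3 then gives $\partial_1P_\delta(F(u),F(u+\delta))F'(u)=0$.

Both equalities hold for $u$ in an interval. As $F$ is injective and $F'$ has finitely many zeros, the curve $P_\delta=0$ has infinitely many singular points. This is impossible for a squarefree polynomial, and Part 2 follows.

**Fifth step: the sign.**

An observationally equivalent parameter satisfies the moment condition, so by Part 1 only $-\beta_0$ remains to be excluded. Take $z^*\in O^T$ with $w_1=w_2$ and $(x_1-x_2)'\beta_0>0$. At $z^*$, we have $\int[F(u_1)-F(u_2)]\,d\pi>0$ for every $\pi\in\mathcal C$.

The integral is continuous in $(z,\pi)$ and $\mathcal C$ is compact. Hence $\mathbb E[Y_1-Y_2\mid Z]>0$ almost surely on a neighborhood of $z^*$. A process with parameter $-\beta_0$ would give the opposite sign near $z^*$. ∎

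### A.3 Theorem 2.3

Fix $u_0\in I$, and let $f(s)$ be the Taylor series of $F(u_0+s)$ at $s=0$.

**First step: for each $L$, there are real $\omega_1,\dots,\omega_L$ such that the series $\prod_{t\in Q}f(\omega_ts)$, $Q\subset\{1,\dots,L\}$, are linearly independent.**

The claim is trivial for $L=0$. Assume it for $L$. By Gaussian elimination, the span of the $2^L$ series has a basis of the form $v_i(s)=s^{n_i}+O(s^{n_i+1})$, with distinct $n_i$.

Suppose that no choice of $\omega_{L+1}$ works. Then for every $\epsilon>0$, the $2^{L+1}$ series $v_i(s)$ and $f(s/\epsilon)v_i(s)$ are dependent. Replacing $s$ by $\epsilon s$, so are the series

$$\epsilon^{-n_i}v_i(\epsilon s),\qquad f(s)\,\epsilon^{-n_i}v_i(\epsilon s),\qquad i=1,\dots,2^L.$$

Normalize the coefficient vector of the dependence to have norm one, and let $\epsilon\to0$ along a sequence on which it converges. Each $\epsilon^{-n_i}v_i(\epsilon s)$ converges to $s^{n_i}$, coefficient by coefficient. We obtain $A(s)+B(s)f(s)=0$ for polynomials $A$ and $B$ that are not both zero.

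Then $B\ne0$, so $F$ is rational near $u_0$. By analyticity it is rational on $I$, a contradiction.

**Second step: almost every point of $\mathcal Z_I$ lies in $\mathcal Z^*$.**

For $a\in I^T$ and $\omega\in\mathbb R^T$, consider the Taylor coefficients at $s=0$ of the $2^T$ functions $\prod_{t\in Q}F(a_t+\omega_ts)$. By the first step, some $2^T\times2^T$ minor $\Delta(a,\omega)$ of this array is nonzero at a point with $a=(u_0,\dots,u_0)$. The function $\Delta$ is analytic on the connected set $I^T\times\mathbb R^T$, so it is nonzero almost everywhere.

Now let $\omega_t$ be the first coordinate of $w_t$. Taking $g_0=0$ and $g_1=(s,0,\dots,0)$ shows that the design is free whenever $\Delta(a,\omega)\ne0$. Any $a$ with $\max_ta_t-\min_ta_t<|I|$ can be moved into $I^T$ by a common rational translation, and translations preserve relations. The claim follows. The set $\mathcal Z^*$ is open by Lemma A.1.

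**Third step: Parts 1 and 2.**

Suppose that $\mathbb E[r(Y,Z)\mid Z,\gamma]=0$. By full support and continuity, $r(\cdot,Z)$ is almost surely a relation at $\zeta(Z,\beta_0)$. Since $Z$ has a density, $Z\in\mathcal Z^*$ almost surely. This proves Part 1.

For Part 2 we perturb the mixing distribution, following the logic of Chamberlain (2010). Write $p_b=p(\zeta(z,b),g)$. For $z\in\mathcal Z^*$ and $\pi\in\mathcal C$, the matrix $\int p_{\beta_0}p_{\beta_0}'\,d\pi$ is positive definite. By compactness, the eigenvalues of $\Sigma_b(z):=\int p_bp_b'\,d\pi_z$ are almost surely bounded away from zero, uniformly for $b$ near $\beta_0$. Define

$$d\tilde\pi_z=\Big[1+p_b'\,\Sigma_b(z)^{-1}\big(\bar p(z)-\bar p_b(z)\big)\Big]\,d\pi_z.$$

Then $\int p_b\,d\tilde\pi_z=\bar p(z)$. Summing the coordinates shows that $\tilde\pi_z$ has mass one. For $b$ close to $\beta_0$, the bracket lies in $[1/2,2]$, so $\tilde\pi_z$ is a probability measure.

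Assumption 2 is preserved, since the distributions with a density in $[1/2,2]$ relative to some member of $\mathcal C$ form a weakly compact set with full supports. Thus $(b,\tilde\pi)$ generates the same data as $(\beta_0,\pi)$. ∎

### A.4 Theorem 3.1

Let $\nu$ be the standard normal distribution on $\mathbb R^{T(K+d)}$. View $\mathcal H=L^2(\nu;\mathbb C^{2^T})$ as a real Hilbert space, and let $\psi(Y,Z;b)\in\mathcal H$ be the function $\xi\mapsto m(Y,Z;b)e^{\mathrm i\xi'Z}$. The criterion in (3.1) is $\|\bar\psi_n(b)\|^2$, where $\bar\psi_n$ is the sample mean.

Put $\mu(b)=\mathbb E\,\psi(Y,Z;b)$ and $\dot\mu=\nabla_b\mu(\beta_0)$. By uniqueness of Fourier transforms and Theorem 2.2, $\mu$ vanishes on $\mathcal B$ only at $\beta_0$, and the Gram matrix $G=\langle\dot\mu,\dot\mu\rangle$ is nonsingular.

Since $M$ is $C^1$ and $Z$ is bounded, $\psi$ and $\nabla_b\psi$ are bounded and equicontinuous in $b\in\mathcal B$. Their sample means converge in mean square at each $b$, and hence uniformly in probability. Thus $\widehat\beta$ is consistent.

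With probability tending to one, the first-order condition $\langle\nabla_b\bar\psi_n(\widehat\beta),\bar\psi_n(\widehat\beta)\rangle=0$ holds. Moreover,

$$\bar\psi_n(\widehat\beta)=\bar\psi_n(\beta_0)+(\dot\mu+o_P(1))(\widehat\beta-\beta_0),\qquad \|\bar\psi_n(\beta_0)\|=O_P(n^{-1/2}).$$

Consequently $\sqrt n(\widehat\beta-\beta_0)=n^{-1/2}\sum_i\varphi(Y_i,Z_i)+o_P(1)$, where

$$\varphi(Y,Z):=-G^{-1}\big\langle\dot\mu,\psi(Y,Z;\beta_0)\big\rangle. \tag{A.6}$$

The central limit theorem gives the stated limit. Regularity is verified in the next subsection. ∎

### A.5 Theorem 3.2

We perturb the distribution of $(Z,\gamma)$ by densities $1+s\kappa(Z,\gamma)$, with $\kappa$ bounded and centered. For small $s$, this preserves Assumptions 1–3. The coordinates of $\bar p_b(Z)$ are bounded away from zero near $\beta_0$ and have bounded, continuous derivatives in $b$. The resulting submodels are therefore differentiable in quadratic mean.

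Let $\ell$ be the score for $b$, and let $\mathcal T$ be the closed span of the nuisance scores $\mathbb E[\kappa\mid Y,Z]$. By definition, $\mathcal I^\star=\mathbb E[\tilde\ell\tilde\ell']$, where $\tilde\ell$ is the residual from projecting $\ell$ on $\mathcal T$. If $\mathcal I^\star=0$, no regular root-$n$ estimator exists (Chamberlain, 1986; van der Vaart, 1998, Theorem 25.32).

We use two facts, which also underlie the efficiency calculation of DDM. First, a centered, square-integrable $r(Y,Z)$ is orthogonal to $\mathcal T$ if and only if $\mathbb E[r\mid Z,\gamma]=0$. This is because $\mathbb E[r\,\mathbb E[\kappa\mid Y,Z]]=\mathbb E[r\kappa]$. Second, differentiating the identity $M(\zeta(z,b))\bar p_b(z)=0$ gives

$$\mathbb E[m(Y,Z;\beta_0)\ell'\mid Z]=-\mathbb E[\nabla_bm(Y,Z;\beta_0)\mid Z]. \tag{A.7}$$

**Suppose that (a) holds,** and take $T\ge T_0$. Theorem 2.1 gives (b).

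If $\mathcal I^\star h=0$, then $\ell'h\in\mathcal T$. So $\ell'h$ is orthogonal to the product of $m(Y,Z;\beta_0)$ with any bounded function of $Z$. By (A.7) and Part 2 of Theorem 2.2, $h=0$. This gives (c).

The influence function satisfies $\mathbb E[\varphi\mid Z,\gamma]=0$, so it is orthogonal to $\mathcal T$. By (A.7), $\mathbb E[\varphi\ell']=G^{-1}\langle\dot\mu,\dot\mu\rangle$ is the identity matrix. Le Cam's third lemma then shows that $\widehat\beta$ is regular. This gives (d).

**Suppose that (a) fails.** Then $F$ is analytic but not rational on some piece $I$. By Theorem 2.3, free designs exist for every $T$, so (b) fails.

Take any process satisfying Assumptions 1–3 with $Z\in\mathcal Z_I$ almost surely. Such processes exist: let $Z$ be uniform on a small cube centered at zero, and let $\gamma$ be normal and independent of $Z$. Since $\mathbb E[\tilde\ell\mid Z,\gamma]=0$, Theorem 2.3 gives $\tilde\ell=0$. Hence (c) and (d) fail for every $T$.

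If $I$ is unbounded, the condition $Z\in\mathcal Z_I$ always holds. Finally, a rational function with finite limits at $-\infty$ and $+\infty$ has the same limit at both. A cdf that is analytic on $\mathbb R$ is therefore not rational, and we can take $I=\mathbb R$. ∎

### A.6 Theorem 3.3

Here "relation" and "free" refer to relations valid for all $\theta\in\Theta$. Lemma A.1 holds with $(g,\theta)$ in place of $g$. Lemma A.2 also holds, with $\phi$ and $F'$ in its conclusions computed from $F_{\theta_0}$. Beyond Lemma A.1, its proof uses only two properties of relations: they are valid for the true cdf, and multiplying one by a polynomial in the other periods gives another.

In the count of Section A.1, clearing denominators now gives a polynomial of degree at most $Lk$ in $g$ and at most $L$ in $(\theta_1,\dots,\theta_q)$. By (2.2), every design of length $L_q$ has a nonzero relation. Define $L_*\le L_q$ as in Section A.2.

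Choose designs $(\zeta^j,\tau^j)\in U_{L_*}$ tending to $0$, with $\zeta^j$ free, and nonzero relations $B_jy_{L_*}-A_j$ at them. The argument for (★) gives a $g^j$ such that the polynomial $\theta\mapsto B_j(\phi_\theta(\zeta^j,g^j))$ does not vanish identically on $\Theta$. Let $\Theta_0$ be the union over $j$ of the zero sets of these polynomials. It is a null set.

Let $\theta_0\notin\Theta_0$, and fix a large $j$. Writing $(a_t,w_t)$ for the points of $(\zeta^j,\tau^j)$, put $x_t=(a_t,0,\dots,0)'$. Then $z\in O^{L_*}$, and $\zeta(z,b)=(\zeta^j,\tau^j)$ for every $b$ with $b_1=1$.

No $b\ne\beta_0$ with $b_1=1$ is a multiple of $\beta_0$, and neither is any $h\ne0$ with $h_1=0$. Suppose that such a $b$ or $h$ satisfied the corresponding hypothesis of Lemma A.2. The first step of Section A.2, applied at this $z$, would give $B_j(\phi_{\theta_0}(\zeta^j,g))=0$ for all $g$. This contradicts $\theta_0\notin\Theta_0$.

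Identification and the rank condition therefore hold for the $K-1$ unknown coordinates. Section A.4 applies to these coordinates. ∎

### A.7 Theorem 3.4

The index is now $u_t=\varrho a_t+g_0+w_t'g_1$, with $\varrho>0$.

*Part 1.* Take $u_0$ in a piece on which $F$ is not rational, and set $g_0=u_0$ and $g_1=0$. A relation gives a linear dependence among the functions $\prod_{t\in Q}F(u_0+\varrho a_t)$ for $\varrho>0$, and hence among their Taylor series at $\varrho=0$.

By Section A.3, the minor $\Delta((u_0,\dots,u_0),a)$ is a nonzero polynomial in $a$. So almost every design is free, with no restriction on the spread of the $a_t$. The conclusion follows as for Part 1 of Theorem 2.3.

*Part 2.* The index is linear in the $d+2$ variables $(g,\varrho)$. The count of Section A.1 thus applies with $d+1$ in place of $d$. Lemmas A.1 and A.2 and the first step of Section A.2 hold with $(g,\varrho)$ in place of $g$. The only change is that (A.1) is multiplied by $\varrho>0$.

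That step requires only $T\ge2L_*$. It shows that any $b$ or $h$ satisfying the hypotheses of Lemma A.2 is a multiple of $\beta_0$. With $b_1=1$ and $h_1=0$, this means $b=\beta_0$ and $h=0$. Section A.4, applied to the $K-1$ unknown coordinates, completes the proof. ∎
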